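# Interval data minmax regret trees, paths and matchings in single-exponential time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider minmax regret network problems in which the length of each edge is known only to lie in an interval with integer endpoints. The known general algorithm examines all $2^d$ extreme scenarios, where $d$ is the number of uncertain edges. We show that for the classical problems the exponent can be made linear in the number $\nu$ of *nodes* incident with uncertain edges. In polynomial space and up to polynomial factors, the spanning tree problem and the shortest path problem with nonnegative lengths can be solved in time $4^\nu$. For assignment, perfect matching and arborescence the bounds are $2.6^\nu$, $3.5^\nu$ and $6.75^\nu$. Under the Exponential Time Hypothesis, none of these problems can be solved in time $2^{o(n)}$ on $n$-node networks. The algorithms come from one theorem, valid for every minisum problem, that bounds the number of relevant scenarios in terms of the faces of the polytope of feasible solutions. The theorem also solves the problem for every matroid in time $46^{Z^*}$ times a polynomial, where $Z^*$ is the optimal regret.

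*Keywords:* Minmax regret optimization; Exact algorithms; Spanning tree; Shortest path; Matching; Matroid

## 1. Introduction

In an interval data minmax regret problem, a feasible solution must be chosen before the lengths of the edges are known. Each length may take any value in a given interval, and the goal is to minimize the largest possible loss relative to the solution that is best in hindsight. We refer to [14] for background.

Averbakh and Lebedev [3] proved that the spanning tree and shortest path problems of this type are strongly NP-hard; for trees see also [2], and for assignments [1]. They also gave a general exact algorithm. Some minmax regret solution is optimal under an *extreme* scenario, in which every length is at an endpoint of its interval. If $d$ edges are uncertain, it therefore suffices to solve $O(2^d)$ ordinary problems. They stressed that this is a consequence of the interval structure, since with explicitly listed scenarios the problems are NP-hard already for two scenarios.

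Later work has produced a general 2-approximation [12], inapproximability results [13], tractable special cases [8], and decomposition methods (e.g., [19]). As far as we know, however, the worst-case bound for general networks and general intervals has not improved. On a complete network with $n$ nodes, one can examine $2^{\Theta(n^2)}$ extreme scenarios or $2^{\Theta(n\log n)}$ feasible solutions.

In this paper we ask how many extreme scenarios really matter. For the classical problems the answer is $2^{O(n)}$, and these scenarios can be listed efficiently. Let $\nu\le n$ be the number of nodes incident with uncertain edges, and let $O^*(\cdot)$ hide factors polynomial in the input length. All bounds of intervals are integers. We prove the following.

(1) For every minisum problem, $\binom{k+D}{k}$ extreme scenarios suffice. Here $k$ is a bound on the number of uncertain edges in a minmax regret solution, and $D$ is the *dual dimension* defined in Section 2. The scenarios can be generated in polynomial space, with polynomially many calls per scenario to any algorithm for the problem without uncertainty.

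(2) The minmax regret spanning tree problem and the shortest path problem (directed or undirected, with nonnegative lengths) can be solved in time $O^*(4^\nu)$. The assignment, perfect matching and arborescence problems can be solved in times $O^*(2.6^\nu)$, $O^*(3.5^\nu)$ and $O^*(6.75^\nu)$. Similar bounds hold for bases of a matroid and common bases of two matroids.

(3) For every matroid, a minmax regret base can be found in time $O^*(46^{Z^*})$, where $Z^*$ is the optimal regret.

(4) Under the Exponential Time Hypothesis (ETH), the exponents in (2) and (3) are optimal up to constant factors. For deterministic algorithms that see the problem only through its solver, the bound in (1) is optimal for matroids up to a polynomial factor, and the dependence on $D$ cannot be removed.

It was suggested in [3] that general polynomially solvable classes are unlikely to exist unless the number of uncertain edges is restricted. Results (2) and (3) give two such classes. In the first, any number of uncertain edges is allowed, provided that they span a logarithmic number of nodes. In the second, all elements of a matroid may be uncertain, provided that the optimal regret is logarithmic.

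Our method is to represent the adversary by a linear program. A feasible solution $X$ relaxes one constraint of the program for each of its uncertain edges. The program has $d+1$ variables, but we show that at most $D$ of the relaxable constraints are ever binding. We can then use the theory of linear programs with few violated constraints. The count in Lemma 3 is the one of Clarkson [6] and Gärtner and Welzl [9], and the search in Lemma 4 follows Matoušek [18]; we include the short proofs.

For a single matroid, a related enumeration that follows the greedy algorithm is used for interdiction in [20]. When all intervals equal $[0,1]$, fixed-parameter tractability with respect to $Z^*$ follows from Kumabe's results on clustering [15]. The ETH lower bound for spanning trees is due to Lee, Tsai and Wang [17].

## 2. Preliminaries

Let $E$ be a finite set, whose members we call edges, and let $A$ be a nonempty family of subsets of $E$. Each edge $e$ has integer bounds $c_e^-\le c_e^+$. A scenario $s$ assigns to each edge a length $c_e^{(s)}\in[c_e^-,c_e^+]$, and $F_s(X)=\sum_{e\in X}c_e^{(s)}$. We use the terminology of [3].

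**Problem OPT$(s)$.** Minimize $\{F_s(X)\mid X\in A\}$.

Let $F_s^*$ be its optimal value and $A(s)$ its set of optimal solutions. The worst-case regret of $X$ is $Z(X)=\max_s\,(F_s(X)-F_s^*)$.

**Problem ROB.** Minimize $\{Z(X)\mid X\in A\}$.

Its optimal value is $Z^*$. For a vector $v$ and a set $H$ we write $v(H)=\sum_{e\in H}v_e$. Then $Z(X)=\max_{Y\in A}r(X,Y)$, where
$$r(X,Y)=c^+(X\setminus Y)-c^-(Y\setminus X).$$

Let $w_e=c_e^+-c_e^-$, and let $U=\{e_1,\dots,e_d\}$ be the set of *uncertain* edges, those with $w_e\ge1$. We assume $d\ge1$. Fix a *reference set* $X_0\subseteq E$ and put
$$\hat X=(X\triangle X_0)\cap U .$$
Only Section 5 uses a nonempty reference set. Elsewhere the reader may take $X_0=\emptyset$, so that $\hat X$ is the set of uncertain edges of $X$.

An edge $e$ is *active* under $s$ if $c_e^-<c_e^{(s)}<c_e^+$ and $e\in\hat X$ for some $X\in A(s)$. Let $I(s)$ be the set of active edges, and let
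$$L(s)=\{v\in\mathbb R^{I(s)}\mid v(\hat X\cap I(s))\text{ is the same for all }X\in A(s)\}.$$
The *dual dimension* of the instance is
$$D=\max_s\ \dim L(s).$$
Thus $D$ counts the independent linear equations that the optimal solutions of a scenario satisfy on its active edges. For shortest paths, for example, the vectors of $L(s)$ will turn out to be differences of node potentials.

It is convenient to change coordinates. For $y\in\mathbb R^U$ with $0\le y\le w$, let $s(y)$ be the scenario that gives length $c_e^-+y_e$ to $e\in U\setminus X_0$ and length $c_e^+-y_e$ to $e\in U\cap X_0$. Every scenario has this form. With the integer $f(X)=F_{s(0)}(X)$ we have
$$F_{s(y)}(X)=f(X)+y(\hat X)-y(U\cap X_0).$$
The last term does not depend on $X$. Hence Problem OPT$(s(y))$ amounts to computing
$$g(y)=\min_{X\in A}\,\bigl(f(X)+y(\hat X)\bigr),$$
and the regret of $X$ under $s(y)$ is $f(X)+y(\hat X)-g(y)$. The function $g$ is concave and nondecreasing.

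For $H\subseteq U$, let $w^H$ agree with $w$ on $H$ and vanish elsewhere, and put $\varphi(H)=g(w^H)$. The regret of $X$ is nondecreasing in $y_e$ for $e\in\hat X$ and nonincreasing in the other coordinates. Therefore
$$Z(X)=f(X)+w(\hat X)-\varphi(\hat X).\tag{1}$$
In particular, $Z(X)$ can be computed by solving one Problem OPT$(s)$.

## 3. The generic interval data minmax regret problem

In this section $A$ is arbitrary and is accessed only through a solver, which returns an optimal solution to Problem OPT$(s)$ for any rational scenario $s$. A call to the solver counts as one step. We prove the following.

**Theorem 1.** *Let $k\ge0$ be an integer, and let $A_k=\{X\in A\mid|\hat X|\le k\}$.*

(a) *In time $O^*\bigl(\binom{k+D}{k}\bigr)$ and polynomial space, one can find $X'\in A$ such that $Z(X')\le Z(X)$ for all $X\in A_k$. In particular, if $A_k$ contains an optimal solution to Problem ROB, then $X'$ is optimal. The algorithm does not need to know $D$.*

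(b) *There is a set $S'$ of at most $\binom{k+D}{k}$ extreme scenarios such that $Z(X)=\max_{s\in S'}(F_s(X)-F_s^*)$ for all $X\in A_k$.*

The first lemma refines Lemma 2 of [3]. It shows that we need not guess all of $\hat X$, but only the part that affects the adversary. For $C\subseteq U$, let $X_C$ be any optimal solution under the extreme scenario $s(w^{U\setminus C})$.

**Lemma 1.** *If $X\in A$, $C\subseteq\hat X$ and $\varphi(C)=\varphi(\hat X)$, then $Z(X_C)\le Z(X)$.*

**Proof.** For any $Y\in A$ we have $\varphi(\hat Y)\ge\varphi(C\cap\hat Y)\ge\varphi(C)-w(C\setminus\hat Y)$. By (1),
$$Z(Y)\le f(Y)+w(\hat Y\setminus C)+w(C)-\varphi(C).$$
The right-hand side is minimized by $Y=X_C$, and for $Y=X$ it equals $Z(X)$. □

We now construct a small family that contains such a set $C$ for every $X\in A_k$. Put $\beta=(d+1)!+2$ and $\eta_{e_i}=\beta^{-i}$. Then $\eta(U)<1$.

**Observation 1.** *If $\gamma_1,\dots,\gamma_d$ are integers, not all zero, with $|\gamma_i|\le(d+1)!$, then $\sum_i\gamma_i\eta_{e_i}$ is not an integer.*

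Indeed, the sum has absolute value less than 1, and its first nonzero term exceeds the sum of the later terms in absolute value.

For $H\subseteq U$ consider the following linear program in the variables $y\in\mathbb R^U$ and $t\in\mathbb R$.

**Problem LP$(H)$.** Lexicographically maximize $(t,-y_{e_1},\dots,-y_{e_d})$ subject to
$$t\le f(X)+y(\hat X)\quad(X\in A),$$
$$0\le y_e\le w_e\quad(e\in H),\qquad 0\le y_e\le\eta_e\quad(e\in U\setminus H).$$

The optimum is unique and is a vertex of the feasible region. It has the form $(y^H,g(y^H))$. We say that $y$ is *feasible for $H$* if it satisfies the bounds in the second line. We write $y'\succ y$ if $(g(y'),-y')$ is lexicographically greater than $(g(y),-y)$. Define
$$C(y)=\{e\in U\mid y_e>\eta_e\},\qquad T(y)=\{e\in U\mid y_e=\eta_e\}.$$

**Lemma 2.** *Let $H\subseteq U$ and $y=y^H$. Then:*

(a) $C(y)\subseteq H\subseteq U\setminus T(y)$;

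(b) *if $C(y)\subseteq H'\subseteq U\setminus T(y)$, then $y^{H'}=y$ and $\varphi(H')=\lfloor g(y)\rfloor$;*

(c) $|T(y)|\le D$.

**Proof.** By a *basis* we mean a set of $d+1$ linearly independent constraints of LP$(H)$ that are tight at the optimum. Since the optimum is a vertex, every independent set of tight constraints extends to a basis.

*Statement 1.* If $e\in T(y)$, then every basis contains the constraint $y_e\le\eta_e$.

Suppose that some basis does not. Its matrix has entries in $\{0,\pm1\}$. Each of its right-hand sides is an integer or a number $\eta_{e'}$ with $e'\ne e$, and no $\eta_{e'}$ occurs twice. By Cramer's rule,
$$\delta y_e=z+\sum_{e'\ne e}\gamma_{e'}\eta_{e'}$$
with integers $z$, $\delta\neq0$ and $\gamma_{e'}$, where $|\delta|,|\gamma_{e'}|\le(d+1)!$. Since $y_e=\eta_e$, this contradicts Observation 1. Statement 1 is proved.

(a) The first inclusion holds because $y$ is feasible for $H$. If $e\in T(y)$, then by Statement 1 the inequality $y_e\le\eta_e$ is a constraint of LP$(H)$, so $e\notin H$.

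(b) The vector $y$ is feasible for $H'$. Suppose that $y'\succ y$ is also feasible for $H'$, and let $y''=y+\lambda(y'-y)$ for a small $\lambda>0$. For each $e\notin H$, either $y_e<\eta_e$, or $e\in T(y)$ and hence $y'_e\le\eta_e$. Thus $y''$ is feasible for $H$. By concavity of $g$ we have $y''\succ y$, a contradiction. So $y^{H'}=y$.

Since $g$ is nondecreasing, $g(y)$ is the value of $g$ at the largest vector feasible for $H'$. Hence $\varphi(H')\le g(y)\le\varphi(H')+\eta(U)$. As $\varphi(H')$ is an integer, it equals $\lfloor g(y)\rfloor$.

(c) Let $s=s(y)$ and $I=I(s)$. Every edge with $0<y_e<w_e$ is active, since otherwise a small decrease of $y_e$ would leave $g$ unchanged and improve the lexicographic objective. So each of the $d-|I|$ edges of $U\setminus I$ has a tight constraint $y_e\ge0$ or $y_e\le w_e$.

Let $q$ be the dimension of the affine hull of the characteristic vectors of the sets $\hat X\cap I$, $X\in A(s)$. Then $\dim L(s)=|I|-q$. Choose $q+1$ solutions in $A(s)$ for which these vectors are affinely independent. Their constraints $t\le f(X)+y(\hat X)$ are tight, and together with the above $d-|I|$ bounds they are linearly independent.

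Extending this set to a basis adds exactly $|I|-q$ constraints. By Statement 1, the added constraints include $y_e\le\eta_e$ for every $e\in T(y)$. Hence $|T(y)|\le\dim L(s)\le D$. □

Call a set $C\subseteq U$ *critical* if $C=C(y^C)$, and in that case write $T_C=T(y^C)$. By Lemma 2, the set $C(y^H)$ is critical for every $H$, and it is the only critical set $C$ with $C\subseteq H\subseteq U\setminus T_C$. Thus the families
$$[C]=\{H\mid C\subseteq H\subseteq U\setminus T_C\},\qquad C\text{ critical},$$
partition the set of all subsets of $U$, and $\varphi$ is constant on each of them.

**Lemma 3.** *At most $\binom{k+D}{k}$ critical sets have $k$ or fewer edges.*

**Proof.** Put each edge of $U$ into a random set $H$ independently with probability $\theta\in(0,1)$. Since $H$ lies in exactly one family $[C]$,
$$\sum_C\theta^{|C|}(1-\theta)^{|T_C|}=1 .$$
Dividing by $(1-\theta)^{D+1}$ gives
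$$\sum_C\theta^{|C|}(1-\theta)^{-(D+1-|T_C|)}=(1-\theta)^{-(D+1)}.$$
Compare the coefficients of $\theta^k$ in the power series. On the right the coefficient is $\binom{k+D}{k}$. On the left, $D+1-|T_C|\ge1$ by Lemma 2(c). So each critical set with $|C|\le k$ contributes at least 1, and the others contribute 0. □

**Lemma 4.** *The empty set is critical. Every nonempty critical set $C$ contains an edge $e$ such that $C-e$ is critical.*

**Proof.** The first claim follows from Lemma 2(a). For the second, choose $e\in C$ so that $y'=y^{C-e}$ is greatest with respect to $\succ$. The vector $y^C$ is not feasible for $C-e$, so $y'\ne y^C$. Since $C(y')\subseteq C$, Lemma 2(b) implies that $C$ meets $T(y')$. By Lemma 2(a), $C-e$ does not meet $T(y')$. Hence $e\in T(y')$.

We have $C(y')\subseteq C-e$. Suppose that some $e'\in C-e$ is not in $C(y')$. Then $y'$ is feasible for $C-e'$, and the choice of $e$ gives $y^{C-e'}=y'$. But $e$ belongs both to $C-e'$ and to $T(y')$, contrary to Lemma 2(a). Therefore $C(y')=C-e$. □

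**Proof of Theorem 1.** (a) The coefficients of LP$(H)$ have polynomial encoding length. Its separation problem is solved by checking the bounds on $y$ and then, if they hold, solving Problem OPT$(s(y))$. By the equivalence of separation and optimization for rational polyhedra [10], $y^H$ can be computed in polynomial time. So we can test in polynomial time whether a set is critical.

Define the *parent* of a nonempty critical set $C$ to be $C-e_i$, where $i$ is the least index for which $e_i\in C$ and $C-e_i$ is critical. By Lemma 4 this makes the critical sets a tree with root $\emptyset$, in which $C$ has depth $|C|$. The children of a set are found with $O(d^2)$ tests.

Traverse this tree depth-first down to depth $k$, storing only the current branch (this is reverse search [4]). At each visited set $C$, compute $X_C$ and $Z(X_C)$. Return the best solution found. The space is polynomial, and Lemma 3 bounds the time.

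If $X\in A_k$, then $\hat X\in[C]$ for some critical set $C$. This set satisfies $C\subseteq\hat X$, so it is visited, and $\varphi(C)=\varphi(\hat X)$. Lemma 1 gives $Z(X_C)\le Z(X)$.

(b) For each critical set $C$ with $|C|\le k$, choose an optimal solution $Y$ under $s(w^{U\setminus T_C})$, and put the scenario $s(w^{U\setminus\hat Y})$ into $S'$. If $\hat X\in[C]$, then
$$f(Y)+w(\hat Y\cap\hat X)\le f(Y)+w(\hat Y\setminus T_C)=\varphi(U\setminus T_C)=\varphi(\hat X).$$
The regret of $X$ under the chosen scenario is therefore at least
$$f(X)+w(\hat X\setminus\hat Y)-f(Y)\ge f(X)+w(\hat X)-\varphi(\hat X)=Z(X).\qquad\square$$

**Remark.** There are at most $2^d$ critical sets, so the algorithm is never slower than that of [3] by more than a polynomial factor.

## 4. The spanning tree, shortest path and matching problems

In this section $X_0=\emptyset$. Networks may have parallel edges. Let $\nu$ be the number of nodes incident with uncertain edges. Let $\rho$ be the largest size of a forest of uncertain edges, with orientations ignored; thus $\rho\le\min\{d,\nu-1\}$. Matroids are given by independence oracles, and $\operatorname{rk}$ denotes rank.

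**Theorem 2.** *For each family $A$ in the table, every $X\in A$ has at most $k$ uncertain edges, and the dual dimension satisfies the stated bound. Problem ROB can be solved in polynomial space and in the stated time.*

| Feasible solutions | $k$ | $D\le$ | Time |
|---|---|---|---|
| Spanning trees | $\rho$ | $\rho$ | $O^*(4^{\rho})$ |
| Simple $a$–$b$ paths, directed or undirected, with $c^-\ge0$ | $\rho$ | $\rho$ | $O^*(4^{\rho})$ |
| Assignments (bipartite perfect matchings) | $\lfloor\nu/2\rfloor$ | $\nu$ | $O^*(2.6^{\nu})$ |
| Perfect matchings | $\lfloor\nu/2\rfloor$ | $2\nu$ | $O^*(3.5^{\nu})$ |
| Spanning arborescences with a given root | $\nu$ | $2\nu$ | $O^*(6.75^{\nu})$ |
| Bases of a matroid, with $h=\operatorname{rk}(U)$ | $h$ | $h$ | $O^*(4^{h})$ |
| Common bases of two matroids, with $h=\max_i\operatorname{rk}_i(U)$ | $h$ | $2h$ | $O^*(6.75^{h})$ |

**Corollary.** *The five network problems are polynomially solvable if $\nu$ is bounded by the logarithm of a polynomial in the input length, whatever the number of uncertain edges.*

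Let us prove Theorem 2. In every row, Problem OPT$(s)$ is polynomially solvable and the value of $k$ is evident. We have
$$\binom{k+D}{k}\le\theta^{-k}(1-\theta)^{-D}\qquad(0<\theta<1).$$
The running times follow from Theorem 1 by taking $\theta=1/2$ for trees, paths and bases, $\theta=1/5$ for perfect matchings, and $\theta=1/3$ in the other rows. It remains to bound $\dim L(s)$ for a fixed scenario $s$.

**Lemma 5.** *For the shortest path problem with $c^-\ge0$, $\dim L(s)\le\rho$.*

**Proof.** Let $v\in L(s)$, extended by zeros to $E$. Active edges have positive length. A shortest $a$–$b$ walk can be reduced to a simple path by deleting closed subwalks. These subwalks have length zero, so they contain no active edge. Hence the sum of $v$ is the same along all shortest $a$–$b$ walks.

Let $u$ be a node on such a walk. By appending a fixed shortest $u$–$b$ walk, we see that the sum of $v$ has the same value $\pi_v(u)$ along all shortest $a$–$u$ walks.

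For each active edge $e$ fix, independently of $v$, a shortest path that contains it. If this path traverses $e$ from $u$ to $u'$, then $v_e=\pi_v(u')-\pi_v(u)$. Thus $L(s)$ lies in the row space of the node–arc incidence matrix of a fixed orientation of $I(s)$. This matrix has rank at most $\rho$. □

For the other problems we use known descriptions of faces. Let $E(s)$ be the union of the solutions in $A(s)$. Let $\Phi(s)\subseteq\mathbb R^{E(s)}$ be the affine hull of their characteristic vectors.

**Observation 2.** *If $\Phi(s)=\{x\in\mathbb R^{E(s)}\mid Bx=b'\}$, then $\dim L(s)$ is at most the rank of the columns of $B$ indexed by $I(s)$.*

Indeed, a vector of $L(s)$ extended by zeros is constant on $\Phi(s)$, and so it lies in the row space of $B$.

**Lemma 6.** *For the bases of a matroid, $\dim L(s)\le\operatorname{rk}(U)$. For the common bases of two matroids, $\dim L(s)\le\operatorname{rk}_1(U)+\operatorname{rk}_2(U)$.*

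**Proof.** We use Edmonds' descriptions of these polytopes and the standard uncrossing of tight sets (see [16, Chapter 5]). They give, for each of the one or two matroids, a chain $\emptyset=W_0\subset W_1\subset\dots\subset W_l=E$ such that the equations $x(W_j)=\operatorname{rk}(W_j)$ of the chains together define $\Phi(s)$.

Consider one chain. Its equations are equivalent to fixing $x(W_j\setminus W_{j-1})$ for all $j$. Only the blocks $W_j\setminus W_{j-1}$ that meet $I(s)$ give nonzero rows on $I(s)$. Choose one active edge in each such block.

The edge chosen in $W_j\setminus W_{j-1}$ belongs to some $X\in A(s)$, and $X\cap W_{j-1}$ spans $W_{j-1}$. So this edge is not spanned by $W_{j-1}$. The chosen edges therefore form an independent subset of $U$, and there are at most $\operatorname{rk}(U)$ of them. Now apply Observation 2. □

Lemma 6 covers spanning trees. Assignments are the common bases of two partition matroids with $\operatorname{rk}_1(U)+\operatorname{rk}_2(U)=\nu$. Arborescences are the common bases of a graphic matroid and a partition matroid, and $U$ has rank at most $\nu$ in each.

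**Lemma 7.** *For perfect matchings, $\dim L(s)\le2\nu$.*

**Proof.** Let $\delta(W)$ be the set of edges with exactly one end in $W$. By Edmonds' description of the perfect matching polytope and the uncrossing of tight cuts [7], $\Phi(s)$ is defined by equations $x(\delta(W))=1$, where $W$ ranges over a laminar family of node sets that includes the singletons.

The restriction of such a row to $U$ depends only on the intersection of $W$ with the $\nu$ nodes incident with $U$. These intersections form a laminar family on $\nu$ points, which has at most $2\nu-1$ distinct nonempty members. Apply Observation 2. □

This completes the proof of Theorem 2.

**Remark.** In a directed acyclic network every walk is a simple path, and the proof of Lemma 5 does not need the signs of the lengths. So the bound $O^*(4^\rho)$ also holds for the longest path problem in such networks.

**Remark.** By Theorem 1(b), an interval data spanning tree or shortest path instance on $n$ nodes has exactly the same regret function as a discrete-scenario instance with fewer than $4^n$ scenarios.

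## 5. Matroid problems with small regret

We now take as the reference set a solution that is close to the optimal one. For matroids this makes both $k$ and $D$ small, regardless of the rank. The integrality of the bounds is essential in this section.

**Theorem 3.** *If $A$ is the family of bases of a matroid, then Problem ROB can be solved in time $O^*(46^{Z^*})$ and polynomial space.*

Let $X_0$ be an optimal base under the midpoint scenario $(c^-+c^+)/2$, and let $X^*$ be an optimal solution to Problem ROB. By [12], $Z(X_0)\le2Z^*$. Moreover,
$$r(X^*,X_0)+r(X_0,X^*)=w(X^*\triangle X_0),$$
$$r(X^*,X_0)-r(X_0,X^*)=(c^-+c^+)(X^*)-(c^-+c^+)(X_0)\ge0 .$$
Therefore
$$|\hat X^*|\le w(X^*\triangle X_0)\le2r(X^*,X_0)\le2Z^*.\tag{2}$$

**Lemma 8.** *With this reference set, $D\le2Z(X_0)$.*

**Proof.** Fix a scenario $s$. Choose $T\subseteq I(s)$ with $|T|=\dim L(s)$ such that the coordinates in $T$ are linearly independent on $L(s)$.

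The optimal bases $A(s)$ are the bases of a matroid $M_s$. Suppose that two active edges $e,e'$ lie in the same connected component of $M_s$. Then they lie on a common circuit of $M_s$, so there are two optimal bases of the form $X$ and $X-e+e'$. Hence $v_e=\pm v_{e'}$ for all $v\in L(s)$, with a sign that does not depend on $v$. It follows that $T$ has at most one edge in each component.

Each edge of $T$ belongs to $X\triangle X_0$ for some optimal base $X$. Bases of different components can be combined freely, so there is one base $Y\in A(s)$ with $T\subseteq Y\triangle X_0$.

By Brualdi's exchange theorem [5], there is a bijection $\sigma:Y\setminus X_0\to X_0\setminus Y$ such that $Y-e+\sigma(e)$ is a base of the original matroid for every $e\in Y\setminus X_0$. Since $Y$ is optimal under $s$,
$$c_e^-\le c_e^{(s)}\le c_{\sigma(e)}^{(s)}\le c_{\sigma(e)}^+ .$$
So the integer $c_{\sigma(e)}^+-c_e^-$ is nonnegative, and it is positive if $e$ or $\sigma(e)$ is active. At least $|T|/2$ of the pairs $\{e,\sigma(e)\}$ meet $T$. Hence
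$$Z(X_0)\ge r(X_0,Y)=\sum_{e\in Y\setminus X_0}\bigl(c_{\sigma(e)}^+-c_e^-\bigr)\ge|T|/2.\qquad\square$$

**Proof of Theorem 3.** For $j=0,1,2,\dots$, run the algorithm of Theorem 1 with $k=2j$. Stop as soon as it returns a base with regret at most $j$. This cannot happen for $j<Z^*$, and by (2) it happens for $j=Z^*$, with an optimal base. By Lemma 8, $D\le4Z^*$. The total number of visited sets is therefore at most
$$(Z^*+1)\binom{6Z^*}{2Z^*}\le(Z^*+1)(27/4)^{2Z^*}=O(46^{Z^*}).\qquad\square$$

## 6. Some lower bounds

We first show that the exponents in Theorems 2 and 3 have the right order. Under ETH, a maximum independent set, or equivalently a minimum vertex cover, of a graph with $p$ nodes and $q$ edges cannot be found in time $2^{o(p+q)}$ [11].

**Theorem 4.** *Under ETH, none of the five network problems of Theorem 2 can be solved in time $O^*(2^{o(n)})$ on networks with $n$ nodes. The spanning tree problem cannot be solved in time $O^*(2^{o(Z^*)})$.*

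**Proof.** Let $\Gamma$ be a graph with nodes $1,\dots,p$, with $q$ edges, and without isolated nodes.

*Spanning trees.* The result is known [17]; we give a short variant of the reduction in [3]. Take a root and the nodes of $\Gamma$. For each edge $ij$ of $\Gamma$ add two new nodes. Join each of them to $i$ and to $j$, and to the root by two parallel edges. Give all edges the interval $[0,1]$. The resulting network $G$ has $n=1+p+2q$ nodes, and $Z(X)$ equals $n$ minus the number of components of $G-X$ [3, Statement 3].

A tree $X$ omits one of any two parallel edges. So every component of $G-X$ other than that of the root is a single node of $\Gamma$, all of whose edges are in $X$. Two such nodes cannot be adjacent in $\Gamma$, or $X$ would contain a 4-cycle. Conversely, the edges of $G$ at an independent set of $\Gamma$ form a forest, which extends to a spanning tree. Hence $Z^*=n-1-\alpha(\Gamma)$, where $\alpha$ is the independence number. Since $Z^*\le n$, both claims about trees follow.

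*Shortest paths.* Put $K=p+1$ and $M=10Kp+1$. Take nodes $a=z_0,z_1,\dots,z_p=b$. Join $z_{i-1}$ to $z_i$ by an arc of fixed length $5K-1$, and also by a *branch*
$$z_{i-1}\to u_i\to u_i'\to v_i\to v_i'\to z_i .$$
The arcs $(u_i,u_i')$ and $(v_i,v_i')$ have the interval $[0,K]$, and the other three have fixed length $K$. Add the following *shortcuts*:

- arcs $(a,u_i)$ and $(v_i',b)$ for all $i$, with the interval $[0,M]$;
- an arc $(u_i',v_j)$ for each edge $ij$ of $\Gamma$ with $i<j$, with the interval $[0,M]$;
- an arc $(a,b)$ with the interval $[K,M]$.

The network is acyclic and has $5p+1$ nodes. Since $F_s^*\le5Kp$ for all $s$, a path that uses a shortcut has regret greater than $5Kp$.

Any other path $X$ is determined by the set $J$ of branches it uses, and $c^+(X)=p(5K-1)+|J|\le5Kp$. In its worst-case scenario, every arc has length 0 or at least $K$, and the shortcut $(a,b)$ has length $K$. An $a$–$b$ path of length 0 exists exactly when some edge of $\Gamma$ has no end in $J$. So $Z(X)=p(5K-1)+|J|-K$ if $J$ is a vertex cover, and $Z(X)=p(5K-1)+|J|$ otherwise. As $K>p$, an optimal path gives a minimum vertex cover.

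*Assignments and perfect matchings.* In this acyclic network, make a left copy of every node except $b$ and a right copy of every node except $a$. Each arc $(u,u')$ becomes an edge, with the same interval, from the left copy of $u$ to the right copy of $u'$. Join the two copies of each node other than $a,b$ by an edge of fixed length 0. Perfect matchings correspond bijectively to $a$–$b$ paths and have the same lengths in every scenario.

*Arborescences.* In the same acyclic network, add arcs of fixed length 0 from $b$ to all nodes other than $a,b$, and take $a$ as the root. Every arborescence contains an original $a$–$b$ path, and every such path extends to an arborescence by the new arcs. Since all lengths are nonnegative, the values $F_s^*$ and $Z^*$ are unchanged. □

Our last result needs no complexity assumption. It concerns deterministic algorithms that are given $E$ and the intervals, and that learn about $A$ only from a solver for Problem OPT$(s)$.

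**Theorem 5.** (a) *For every $k\ge2$, any such algorithm for Problem ROB needs at least $\binom{2k}{k}-1$ calls on some matroid of rank $k$ with $2k$ elements and all intervals equal to $[0,1]$.*

(b) *For all $2\le l<k$, any such algorithm needs at least $l^{k-1}$ calls on some instance with $D\le d=kl+1$ in which every feasible solution has at most $k$ uncertain edges.*

**Proof.** (a) For a $k$-subset $Q$ of $E$, let $A_Q$ consist of all $k$-subsets except $Q$. This is the family of bases of a matroid. Every base has regret $k$, except $E\setminus Q$, whose regret is smaller.

Answer each call with a shortest $k$-subset of $E$. This answer is valid for every $A_Q$ but one. After at most $\binom{2k}{k}-2$ calls, two instances with different unique optimal solutions are still consistent with all answers.

(b) Take $k$ disjoint *rows* of $l$ edges each, with intervals $[0,1]$. Add an edge $o$ with the interval $[0,2k+3]$ and an edge $o'$ of fixed length 1. A *transversal* is a set of $k$ row edges, one from each row. For a transversal $Q$, let $A_Q$ consist of:

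- each row together with $o$;
- each set of $k$ row edges that is not a transversal, together with $o'$;
- the set $Q+o'$.

Solutions of the first kind have regret at least $k+2$. Those of the second kind miss a row, so their regret is $k+1$. The set $Q+o'$ has regret $k$ and is the unique optimum.

Answer each call with a shortest solution of the first two kinds. This is valid for $A_Q$ unless $Q$ is strictly shorter than every nontransversal $k$-set of row edges. Suppose that transversals $Q$ and $Q'$ differ in two rows $i$ and $j$. Exchanging the edge of $Q$ in row $j$ with the edge of $Q'$ in row $i$ gives two nontransversal sets with the same total length. So one call cannot exclude both $Q$ and $Q'$.

Thus the transversals excluded by one call differ pairwise in exactly one row, and there are at most $l$ of them. After fewer than $l^{k-1}$ calls, at least two of the $l^k$ instances remain. □

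**Remark.** In part (a) we have $D\le k$, so Theorem 1 and the base 4 for matroids are optimal in this model up to a polynomial factor. In part (b), the bound $\binom{k+D}{k}$ is at most $(3(l+2))^k$, which matches the lower bound up to a factor $2^{O(k)}$. For $l=k-1$, the set $E$ can be taken to be the edge set of a simple graph with $n=O(k)$ nodes, and $2^{\Omega(n\log n)}$ calls are needed. Single-exponential solvability is therefore due to the polyhedral structure of the classical problems, and not merely to the small size of their solutions. We do not know whether the base 4 can be lowered for spanning trees or for shortest paths.

## References

[1] H. Aissi, C. Bazgan, D. Vanderpooten, Complexity of the min–max and min–max regret assignment problems, Oper. Res. Lett. 33 (2005) 634–640.

[2] I.D. Aron, P. Van Hentenryck, On the complexity of the robust spanning tree problem with interval data, Oper. Res. Lett. 32 (2004) 36–40.

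[3] I. Averbakh, V. Lebedev, Interval data minmax regret network optimization problems, Discrete Appl. Math. 138 (2004) 289–301.

[4] D. Avis, K. Fukuda, Reverse search for enumeration, Discrete Appl. Math. 65 (1996) 21–46.

[5] R.A. Brualdi, Comments on bases in dependence structures, Bull. Austral. Math. Soc. 1 (1969) 161–167.

[6] K.L. Clarkson, A bound on local minima of arrangements that generalizes the upper bound theorem, Discrete Comput. Geom. 10 (1993) 427–433.

[7] J. Edmonds, L. Lovász, W.R. Pulleyblank, Brick decompositions and the matching rank of graphs, Combinatorica 2 (1982) 247–274.

[8] B. Escoffier, J. Monnot, O. Spanjaard, Some tractable instances of interval data minmax regret problems, Oper. Res. Lett. 36 (2008) 424–429.

[9] B. Gärtner, E. Welzl, A simple sampling lemma: analysis and applications in geometric optimization, Discrete Comput. Geom. 25 (2001) 569–590.

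[10] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, Berlin, 1988.

[11] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity? J. Comput. System Sci. 63 (2001) 512–530.

[12] A. Kasperski, P. Zieliński, An approximation algorithm for interval data minmax regret combinatorial optimization problems, Inform. Process. Lett. 97 (2006) 177–180.

[13] A. Kasperski, P. Zieliński, Inapproximability of minmax regret optimization problems with interval costs, arXiv:2612.24935, 2026.

[14] P. Kouvelis, G. Yu, Robust Discrete Optimization and Its Applications, Kluwer, Boston, 1997.

[15] S. Kumabe, Max-distance sparsification for diversification and clustering, arXiv:2411.02845, 2024.

[16] L.C. Lau, R. Ravi, M. Singh, Iterative Methods in Combinatorial Optimization, Cambridge University Press, Cambridge, 2011.

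[17] P.-H. Lee, M.-T. Tsai, H.-L. Wang, On the complexity of finding 1-center spanning trees, in: 19th International Symposium on Algorithms and Data Structures (WADS), 2025.

[18] J. Matoušek, On geometric optimization with few violated constraints, Discrete Comput. Geom. 14 (1995) 365–384.

[19] R. Montemanni, A Benders decomposition approach for the robust spanning tree problem with interval data, European J. Oper. Res. 174 (2006) 1479–1490.

[20] N. Weninger, R. Fukasawa, Interdiction of minimum spanning trees and other matroid bases, arXiv:2407.14906, 2024.
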